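\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\algA}{LU\_PRRP}
\newcommand{\algB}{CALU\_PRRP}
\newcommand{\Os}{O^{*}}

\title{The smoothed growth factor of pairwise pivoting\\
under inverse polynomial noise is stretched exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise pivoting is the elimination scheme behind tiled and out-of-core LU
factorizations, and behind the block pairwise {\algA} algorithm of Khabou,
Demmel, Grigori, and Gu. Its growth factor is moderate in experiments, but the
known bounds are exponential. We study it in exact arithmetic under small
perturbations of the input.

We show that its instability survives such perturbations. For every fixed
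$\alpha>0$ there is a $\gamma>0$ and, for all large $n$, an $n\times n$
orthogonal matrix such that \emph{every} matrix within entrywise distance
$n^{-\alpha}$ of it has growth factor at least $\exp(n^{\gamma})$. The same holds
for block pairwise (incremental) pivoting and for block pairwise {\algA}, when
the tile size and the threshold are at most $n^{\gamma}$. In contrast, Gaussian
noise of inverse polynomial size is known to make the growth factor at most
quasi-polynomial with partial pivoting, and polynomial with no pivoting at all.
We prove a quasi-polynomial bound for the block factorization of {\algB} as well.

We also show that the growth under noise is never fully exponential. For any
matrix of norm at most one and Gaussian noise of size $\sigma\le1$, scalar
pairwise pivoting has growth factor $\exp(O(\sqrt n\log(n/\sigma)))$ with high
probability. To our knowledge this is the first subexponential bound, even for
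Gaussian matrices.
\end{abstract}

\noindent\textbf{Keywords:} LU factorization, numerical stability, pairwise
pivoting, smoothed analysis, communication avoiding

\section{Introduction}

Dense linear systems are usually solved through an LU factorization. Its accuracy
depends on the growth factor $g_W$, the ratio between the largest entry met during
the elimination and the largest entry of the input~\cite{wilkinson}. Gaussian
elimination with partial pivoting (GEPP) searches a whole column for each pivot,
which is expensive when the column is spread over many processors or lies in slow
memory. Pairwise pivoting avoids this search. It compares two rows at a time, and
immediately uses the one with the larger leading entry to reduce the other. It was
introduced for matrices stored on magnetic tape~\cite{barron}. Its tiled version,
called block pairwise or incremental pivoting, is used in out-of-core and
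multicore solvers~\cite{buttari,quintana}.

Little has been proved about the stability of these methods. The growth factor of
pairwise pivoting is at most $2^{n-1}$, as for GEPP~\cite{sorensen}. Trefethen and
Schreiber~\cite{ts} found it to be moderate on random matrices, while Grigori,
Demmel, and Xiang~\cite{calu} observed faster than linear growth on larger ones.
Khabou, Demmel, Grigori, and Gu~\cite{prrp} introduced block pairwise {\algA},
which selects $b$ rows out of two tiles of $b$ rows by a strong rank revealing QR
(RRQR) factorization with threshold $\tau$. Its worst case bound,
$(1+\tau b)^{n/b}$, is better than that of their tournament algorithm {\algB}, and
yet its growth was larger in their experiments. They suggested that it might be
more stable than block pairwise pivoting, and left the stability of both open.

For GEPP, the gap between the worst case and practice is explained by random
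perturbations. Let
\begin{equation}\label{eq:model}
A=\bar A+\sigma G,\qquad \norm{\bar A}\le1,\qquad 0<\sigma\le1,
\end{equation}
where $G$ has independent standard normal entries and $\norm{\cdot}$ is the
spectral norm. The \emph{smoothed} growth factor is the size that $g_W$ has with
high probability for the worst $\bar A$. For GEPP, Sankar~\cite{sankar} bounded it
by $(n/\sigma)^{O(\log n)}$, and Urschel~\cite{urschel} by
$n^{O(1)}\sigma^{-O(\log\log n)}$. When $\bar A=0$ the growth factor of GEPP is
polynomial~\cite{ht}, and in fact $n^{1/2+o(1)}$~\cite{urschel}; see~\cite{sy} for
its tail. Even elimination without pivoting has a smoothed growth factor polynomial
in $n/\sigma$~\cite{sst}. These results use the fact that the trailing matrix is a
Schur complement of the input, which is false for the pairwise methods. We know of
no earlier smoothed or average case bound for them.

In the first part of this paper we show that noise does help. Under the
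model~\eqref{eq:model}, scalar pairwise pivoting satisfies
\[
g_W\le\exp\big(O(\sqrt n\,\log(n/\sigma))\big)
\]
with high probability (Theorem~\ref{thm:upper}). The proof follows a normalized
determinant along a path through the elimination. This determinant is at most one,
an ordinary step reduces it by at most a polynomial factor, and a row exchange
multiplies it by at least the new pivot. A very large pivot must be preceded by a
long chain of exchanges with large pivots, and the determinant cannot absorb them.

In the second part we prove our main result: unlike for GEPP, noise does not remove
the instability. There is an absolute constant $c>0$ and, for small $\epsilon$ and
$n\ge1/\epsilon$, an orthogonal matrix $\bar A$ such that
\[
\norm{A-\bar A}_{\max}\le\epsilon\quad\Longrightarrow\quad g_W\ge\exp(\epsilon^{-c})
\]
(Theorem~\ref{thm:lower}). This holds for pairwise pivoting, and for both block
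methods when $b,\tau\le\epsilon^{-c}$. Hence, for inverse polynomial noise, the
smoothed growth factor of pairwise pivoting lies between $\exp(n^{\Omega(1)})$ and
$\exp(n^{1/2+o(1)})$. In this model it is far worse than not pivoting at all.

We also show that the block factorization of {\algB} has quasi-polynomial smoothed
growth, whatever the height of its reduction tree (Theorem~\ref{thm:calu}). Smoothed
analysis thus ranks {\algB} ahead of block pairwise {\algA}, in agreement with the
experiments of~\cite{prrp} and contrary to the worst case bounds.

All our results concern exact arithmetic. The constant $c$ is small and we have not
optimized it, so the lower bound is an asymptotic statement. It does not apply to
$\bar A=0$.

Section~\ref{sec:pairwise} describes the pairwise methods and proves the upper
bound. Section~\ref{sec:lower} constructs the ball of pathological matrices.
Section~\ref{sec:calu} treats {\algB} and compares the methods, and
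Section~\ref{sec:conclusion} concludes. Three technical lemmas are proved in the
appendices.

\section{Pairwise methods}\label{sec:pairwise}

\subsection{The algebra}

Let $b$ divide $n$. A \emph{tile} is a group of $b$ consecutive rows, and a
\emph{panel} is a group of $b$ consecutive columns. The tiles are processed from top
to bottom. Tile $i$ travels through the panels $k=1,\dots,i-1$. In panel $k$ it is
\emph{merged} with the current pivot tile of that panel. The merge returns a new
pivot tile, and a traveling tile that vanishes in panel $k$. On reaching panel $i$,
the traveling tile becomes the first pivot tile of that panel. The merge $(k,i)$ uses
only the outputs of $(k-1,i)$ and $(k,i-1)$, so the usual panel by panel order
computes the same numbers. The methods differ in the merge.

\begin{itemize}
\item \emph{Block pairwise \algA}~\cite{prrp} selects $b$ of the $2b$ rows. Let $X_1$
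and $X_2$ be the parts of the selected and of the rejected rows in the panel. The
strong RRQR factorization ensures that $\norm{X_2X_1^{-1}}_{\max}\le\tau$, where
$\tau\ge1$, and we allow any selection with this property. The selected rows form the
pivot tile. The rejected rows, minus $X_2X_1^{-1}$ times the selected rows, travel on.
\item \emph{Block pairwise pivoting} keeps each pivot tile upper triangular in its
panel. The first pivot tile is factored by GEPP, and a merge is GEPP on the $2b$ rows.
\item \emph{Pairwise pivoting} is the case $b=1$. The traveling row is exchanged with
the pivot row if its leading entry is larger in modulus.
\end{itemize}

The growth factor $g_W$ is the largest modulus of an entry of a pivot tile or a
traveling tile, divided by $\norm{A}_{\max}$. The treatment of rank deficient merges
plays no role below.

\subsection{Numerical stability under random perturbations}

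\begin{theorem}\label{thm:upper}
Let $A$ be given by~\eqref{eq:model} and let $0<\eta<1$. With probability at least
$1-\eta-e^{-n/2}$, pairwise pivoting ($b=1$) satisfies
\[
g_W\le n\left(\frac{8n^{5/2}}{\sigma\eta}\right)^{\sqrt{2n}+1}.
\]
\end{theorem}

We say that there is an exchange at $(k,i)$ if the $i$th traveling row becomes the
pivot row of column $k$. This includes the case $k=i$. Every row met during the
elimination equals $yA$ for a row vector $y$ that records the operations, its
\emph{coefficient vector}. After $i$ rows have been processed, let
$y_1^i,\dots,y_i^i$ be the coefficient vectors of the pivot rows. They are
independent and supported on the first $i$ coordinates. Let $p(k,i)=|y_k^iAe_k|$ be
the modulus of the $k$th pivot. The first $i$ columns of the pivot rows form an upper
triangular matrix, and we let $v_j^i$ be the $j$th column of its inverse, padded with
zeros.

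We use the noise only through the following two conditions:
\begin{align}
|yAe_k|&\ge\delta\norm A\norm y
 &&\text{for every row $yA$ that reaches column $k$},\label{eq:col}\\
|e_i^TAv_j^{i-1}|&\ge\delta\norm A\norm{v_j^{i-1}}
 &&\text{for } 1\le j<i\le n.\label{eq:row}
\end{align}
Let $\mathcal Y(k,i)$ be the span of $y_1^i,\dots,y_k^i$, let the rows of $Y$ be an
orthonormal basis of it, and put
\[
\Delta(k,i)=|\det(YA(:,1:k))|,\qquad \Delta(0,i)=1 .
\]
Equivalently, $\Delta(k,i)$ is $p(1,i)\cdots p(k,i)$ divided by the volume spanned by
$y_1^i,\dots,y_k^i$.

\begin{lemma}\label{lem:det}
Suppose that $\norm A=1$ and that \eqref{eq:col} and \eqref{eq:row} hold with
$0<\delta\le1$. Then $\Delta(k,i)\le1$, and
\begin{itemize}
\item[(a)] $\Delta(k,i)\ge\delta^k$;
\item[(b)] $\Delta(k,i)\ge\delta\,\Delta(k,i-1)$ for $k<i$;
\item[(c)] $\Delta(k,i)\ge p(k,i)\,\Delta(k-1,i-1)$ if there is an exchange at $(k,i)$;
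\item[(d)] $p(k,i)\le(2/\delta)\,p(k-1,i-1)$ if there is an exchange at $(k,i)$ and
$k\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
The bound $\Delta\le1$ follows from $\norm A=1$. Part (a) follows from~\eqref{eq:col}
and Hadamard's inequality.

When row $i$ reaches column $k$, its coefficient vector has the form
\begin{equation}\label{eq:scale}
y=se_i^T+y',\qquad y'\in\mathcal Y(k-1,i-1),\qquad 0<|s|\le1 .
\end{equation}
Indeed, a step without exchange in column $l$ adds a multiple of $y_l^{i-1}$ to $y$,
and an exchange replaces $y$ by $y_l^{i-1}-\mu y$ with $0<|\mu|\le1$. Suppose that
there is an exchange at $(k,i)$. Then $y_1^i,\dots,y_k^i$ all lie in the right hand
side of
\begin{equation}\label{eq:sum}
\mathcal Y(k,i)=\mathcal Y(k-1,i-1)\oplus\operatorname{span}(e_i^T),
\end{equation}
and equality holds by counting dimensions. The sum is orthogonal. Using the basis
$y_1^{i-1},\dots,y_{k-1}^{i-1},y$, we get
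$\Delta(k,i)=\Delta(k-1,i-1)\,p(k,i)/|s|$, which proves (c).

For (b), if row $i$ has no exchange in the columns $1,\dots,k$, then $\mathcal Y$ does
not change. Otherwise let $j\le k$ be the column of the last one. Let $\mathcal D$ be
the span of the $y_l^{i-1}$ with $l\le k$ and $l\ne j$. By~\eqref{eq:sum} at $(j,i)$,
we have orthogonal sums
\[
\mathcal Y(k,i)=\mathcal D\oplus\operatorname{span}(e_i^T),\qquad
\mathcal Y(k,i-1)=\mathcal D\oplus\operatorname{span}(f),
\]
with $f$ a unit vector. The vector $v=v_j^{i-1}$ is supported on the first $j$
coordinates and $\mathcal DAv=0$. Hence the ratio of the two determinants is
$|e_i^TAv|/|fAv|$, which is at least $\delta$ by~\eqref{eq:row}.

For (d), let the two rows that meet at $(k-1,i)$ have coefficient vectors $y,y'$ and
leading entries $x,x'$, with $|x|\le|x'|$. Then $|x|\le p(k-1,i-1)$. The row that
travels on has coefficient vector $x(y/x-y'/x')$, whose norm is at most $2|x|/\delta$
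by~\eqref{eq:col}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\delta=\sigma\eta/(4n^{5/2})$. We have $\norm A\le4\sqrt n$ except with
probability $e^{-n/2}$. The nonzero vector $y$ in~\eqref{eq:col} is determined by the
first $k-1$ columns of $A$. In particular all pivots are nonzero almost surely. The
vector $v_j^{i-1}$ in~\eqref{eq:row} is determined by the first $i-1$ rows. Thus each
of these $n^2$ conditions, with $4\sqrt n$ in place of $\norm A$, fails with
probability at most $4\sqrt n\,\delta/\sigma=\eta/n^2$. We assume that all of them
hold, and scale $A$ so that $\norm A=1$.

Let $e^h$ be the largest pivot, installed by an exchange at $(k_0,i_0)$, and put
$\lambda=\log(2/\delta)$. Suppose that $h>0$, and let $q=\lceil h/\lambda\rceil$. Every
pivot was installed by an exchange, and the pivots of column~1 are at most one. By
repeated use of (d), there are exchanges at $(k_0-t,i_t)$ for $0\le t<q$ with
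\[
i_0>i_1>\dots>i_{q-1},\qquad p(k_0-t,i_t)\ge e^{h-t\lambda}.
\]
Start from $(k_0-q,i_{q-1}-1)$, where (a) applies. Pass through these exchanges by (c),
and move down between them by (b). The number of factors $\delta$ is at most
$(k_0-q)+(i_0-i_{q-1})\le n$. Therefore
\[
1\ge\Delta(k_0,i_0)\ge\delta^n\exp\Big(\sum_{t<q}(h-t\lambda)\Big)
\ge\exp\Big(-n\lambda+\frac{h^2}{2\lambda}\Big),
\]
and so $h\le\lambda\sqrt{2n}$. By~\eqref{eq:col}, every coefficient vector has norm at
most $e^h/\delta$. Since $\norm A_{\max}\ge1/n$, the theorem follows.
\end{proof}

\section{A ball of pathological matrices}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let
$0<\epsilon\le\epsilon_0$, let $1\le b,\tau\le\epsilon^{-c}$, and let $n\ge1/\epsilon$
be a multiple of $b$. There is an $n\times n$ orthogonal matrix $\bar A$ such that
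every $A$ with $\norm{A-\bar A}_{\max}\le\epsilon$ has
\[
g_W\ge\exp(\epsilon^{-c}),
\]
both for block pairwise pivoting and for block pairwise {\algA}. The case $b=1$ is
pairwise pivoting.
\end{theorem}

The proof of Theorem~\ref{thm:upper} shows that exchanges along a diagonal are costly,
so we place them along antidiagonals. For Toeplitz data the elimination is then the
Euclidean algorithm for two power series, as in classical Toeplitz
solvers~\cite{bareiss}. We give the quotient of the two series $T$ poles just inside
the unit circle. Each pole makes the multipliers increase slowly, until it triggers an
antidiagonal of exchanges. These exchanges multiply the pivots by a factor $\rho$ and
remove that pole, and the next pole takes over. Noise can move the poles slightly, but
it cannot remove them.

Two difficulties shape the construction. First, a slowly increasing scalar multiplier
would trigger an exchange on reaching~1, with almost no gain. We use instead scaled
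orthogonal blocks, whose entries stay small until the block becomes $\rho I$. Second,
errors must not be amplified from one antidiagonal to the next. For this we place the
poles near the roots of unity taken in bit reversed order, the ordering that makes
Newton interpolation stable~\cite{reichel}.

\subsection{Matrix algebra}

Let $T$ be a power of two with $b,\tau\le T$. Put
\[
\rho=T^a,\qquad d_m=T^4m^3,\qquad D_m=d_m-d_{m-1},\qquad N=d_T+1 .
\]
We write $X=\Os(x)$ if $\norm X\le T^Cx$, where $C$ is an absolute constant that depends
neither on $a$ nor on any index. We take $a$ to be a sufficiently large absolute
constant, and then $T$ sufficiently large.

Let $p$ be a prime in $[\rho^3,2\rho^3]$ and let $r=2pb$. From now on a \emph{block} has
order $r$, so a block row consists of $r/b$ tiles. Let $\mathcal K$ be the commutative
algebra of complex circulant matrices of order $p$, which contains the complex scalars.
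We regard its elements as real blocks, by writing each complex entry as a real
$2\times2$ matrix and repeating the result $b$ times along the diagonal. Let
$\Omega\in\mathcal K$ be the unitary matrix with eigenvalues
$\exp(2\pi\mathrm i\,\nu^2/p)$, $0\le\nu<p$. The entries of its powers are quadratic
Gauss sums divided by $p$. Hence
\begin{equation}\label{eq:flat}
\norm{\zeta\,\Omega^d}_{\max}\le p^{-1/2}\le\rho^{-3/2}
\qquad\text{for }|\zeta|\le1\text{ and }0<|d|\le N .
\end{equation}

For $1\le m\le T$ let $\omega_m=\exp(2\pi\mathrm i\operatorname{rev}(m-1)/T)$, where
$\operatorname{rev}$ reverses the $\log_2T$ binary digits. Define
\[
w_m=\rho^{2m/d_m}\omega_m,\qquad W_m=w_m\Omega,\qquad \beta_{tm}=1-w_t/w_m .
\]
Then $1+T^{-6}\le|w_m|\le1+T^{-3}$. The following lemma is proved in Appendix~A.

\begin{lemma}\label{lem:leja}
Let $J$ be a union of at most three intervals of $\{1,\dots,T\}$.
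\begin{itemize}
\item[(a)] The coefficients of $\prod_{v\in J}(1-w_vz)$ are $\Os(1)$.
\item[(b)] If $m\notin J$, then $\prod_{v\in J}\beta_{vm}$ and its inverse are $\Os(1)$.
\item[(c)] The polynomials $\ell_m(z)=\prod_{v\ne m}(1-w_vz)/\beta_{vm}$ satisfy
$\sum_m|\ell_m(z)|^2\le2$ for $|z|\le1$.
\end{itemize}
\end{lemma}

For $1\le t\le m\le T$, define the elements of $\mathcal K$
\[
\Gamma_{t,m}=(-1)^{m-t}\rho^{2(m-t)}W_m^{d_t-d_m}\prod_{v=t}^{m-1}\beta_{vm}^{-2},
\qquad \hat\Gamma_{t,m}=\rho^2W_m^{-D_t}\Gamma_{t,m}.
\]
They will be the weights of pole $m$ at antidiagonal $t$, and just after antidiagonal
$t-1$. We have $\Gamma_{t,m}=\Os(\rho^{2t^3/m^2-2t})$, and the exponent is at most $-3/2$
when $m>t$. Thus, for $m>t$,
\begin{equation}\label{eq:weights}
\Gamma_{t,t}=I,\qquad \Gamma_{t,m}=\Os(\rho^{-3/2}),\qquad
\hat\Gamma_{t+1,m}=-\beta_{tm}^2\Gamma_{t,m}.
\end{equation}

Since $\rho^{2m}W_m^{-d_m}$ is unitary, the normal matrix
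$\hat\Gamma_{1,m}\prod_{v\ne m}\beta_{vm}$ and its inverse are $\Os(1)$. It therefore has
a logarithm $V_m\in\mathcal K$ of norm $O(\log T)$. Using squared Lagrange polynomials, as
in Fej\'er's interpolation, we put
\[
s(z)=\prod_{m=1}^T(I-W_mz),\qquad
u(z)=\exp\Big(\sum_{m=1}^TV_mW_mz\,\ell_m(\Omega z)^2\Big).
\]
By Lemma~\ref{lem:leja}, the functions $s$, $u$, and $u^{-1}$ are $\Os(1)$ on the unit
disc. Also $s(0)=u(0)=I$ and $u(W_m^{-1})=\exp V_m$. By partial fractions,
\begin{equation}\label{eq:poles}
u(z)s(z)^{-1}-\sum_{m}\hat\Gamma_{1,m}(I-W_mz)^{-1}
=\sum_m\frac{\big(u(z)-u(W_m^{-1})\big)(I-W_mz)^{-1}}{\prod_{v\ne m}\beta_{vm}} .
\end{equation}
The right hand side is entire. It is $\Os(1)$ on the unit circle, because
$|w_m|\ge1+T^{-6}$.

Let $Z$ be the $N\times N$ block matrix with identity blocks on the first superdiagonal.
For an analytic function $f$, the matrix $f(Z)$ is block upper triangular and Toeplitz,
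and $\norm{f(Z)}\le\sup_{|z|\le1}\norm{f(z)}$. Let $\Pi$ reverse the order of the block
rows. Our basic matrix, of size $2Nr\times Nr$, is
\[
M=\begin{bmatrix}u(Z)\\ \rho\,\Pi\,s(Z)\end{bmatrix}.
\]

\subsection{Elimination with prescribed exchanges}

Fix any matrix $M'$ with $\norm{M'-M}\le\rho^{-2}$. We first eliminate it with a
prescribed pattern of exchanges. In Section~\ref{sec:actual} we show that the algorithms
follow this pattern.

We need a standard fact on factorizations near the identity. Let $X$ have order at most
$Nr$, and split it as $X_L+X_D+X_U$ into its strictly lower, diagonal, and strictly upper
parts with respect to the $b\times b$ partition. Each part is a sum of $O(\log(Nr))$
direct sums of submatrices, so its norm is at most $T\norm X$. If $\norm X\le T^{-3}$,
the equation $Y=X-Y_L(Y_D+Y_U)$ can be solved by contraction. This gives a factorization
$I+X=LR$ by tiles, with $L$ unit lower triangular, $R$ upper triangular, and
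\begin{equation}\label{eq:lu}
L=I+X_L+\Os(\norm X^2),\qquad R=I+X_D+X_U+\Os(\norm X^2).
\end{equation}
The same holds for the scalar partition.

The upper half of $M'$ is $(I+X)u(Z)$ with $X=\Os(\rho^{-2})$. By~\eqref{eq:lu}, its
elimination by tiles without exchanges has multipliers $\Os(\rho^{-2})$, and it produces
the pivot rows
\[
U_0=Ru(Z)=u(Z)+\Os(\rho^{-2}).
\]

We eliminate the lower half by blocks. When a traveling block row with leading block $X$
meets a pivot block row with leading block $U$, we call $XU^{-1}$ the \emph{ratio}.
Without an exchange, the ratio times the pivot row is subtracted. With an exchange, the
two rows swap roles first. We label each block row of the lower half by the block column
$j$ in which it starts in $M$, so the rows arrive in the order $j=N,N-1,\dots,1$. We
prescribe that
\begin{center}
\emph{row $j$ is exchanged in the block columns $j+d_0,\ j+d_1,\ j+d_2,\dots$, and nowhere else.}
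\end{center}
Let $U_{t+1}(j+d_t,:)$ be the value with which row $j$ reaches column $j+d_t$. This defines
block upper triangular matrices $U_1,\dots,U_{T+1}$, where $U_{t+1}$ has the block indices
$d_t+1,\dots,N$. In a product of such matrices, the larger one is restricted to the indices
of the smaller one.

In the columns $k\le j$, row $j$ meets the rows of $U_0$. The ratios for $k<j$ are
$\Os(\rho^{-2})$, and hence
\[
U_1=\rho\,s(Z)+\Os(\rho^{-2}).
\]
In a column $k$ with $d_{t-1}<k-j\le d_t$, it meets $U_t(k,:)$, which was installed by the
earlier row $k-d_{t-1}$. So after the exchange in column $j'=j+d_{t-1}$, the displaced row
$U_{t-1}(j',:)$ is reduced by $U_t$ until it reaches column $j'+D_t$. This is forward
substitution, and the ratios are the blocks $(j',k)$ of $U_{t-1}U_t^{-1}$. If we put
\[
Y_t=\rho\,U_{t-1}U_t^{-1},\qquad
F_t(j,k)=\rho^{-2}Y_t(j-D_t,k)\quad(d_t<j\le k\le N),
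\]
with $F_t$ block upper triangular, then
\begin{equation}\label{eq:euclid}
U_{t+1}=\rho F_tU_t,\qquad Y_{t+1}=F_t^{-1}.
\end{equation}

\begin{lemma}\label{lem:ratios}
The prescribed elimination is well defined. For $1\le t\le T$ and $0\le d\le D_t$,
\[
\rho^{-1}Y_t(j,j+d)=\rho\,W_t^{d-D_t}+\Os(\rho^{-1/2}).
\]
\end{lemma}

Since $M'$ is not Toeplitz, we need a substitute for partial fractions. Let
$B_m=I-W_mZ$, restricted to the indices in use. The block $(j,k)$ of $B_m^{-1}$ is
$W_m^{k-j}$ for $k\ge j$. An \emph{expansion} of $Y$ is an identity
\[
Y=\sum_mP_m\Gamma_mB_m^{-1}Q_m+R .
\]
The \emph{weights} $\Gamma_m$ lie in $\mathcal K$, and the \emph{remainder} $R$ is block
upper triangular. The \emph{generators} $P_m,Q_m$ are sequences of arbitrary real blocks,
indexed by $\mathbb Z$ and measured in the supremum norm, which act as block diagonal
matrices. The matrices $B_m^{-1}$ are exponentially large, but their norms never enter
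our estimates. The next two lemmas are proved in Appendices B and~C.

\begin{lemma}\label{lem:expansion}
There is an absolute constant $C_0$ with the following property. Let $Y$ have an expansion
with $\norm{P_m},\norm{Q_m}\le2$ and $\norm{\Gamma_m},\norm R\le\kappa$. Let $E_0$ and $E$
be block upper triangular, with $\max(\norm{E_0},\kappa\norm E)\le\theta\le T^{-C_0}$. Then
$(I+E_0)Y(I+EY)^{-1}$ exists and has an expansion with the same weights, with generators
$P_m+\Os(\theta)$ and $Q_m+\Os(\theta)$, and with remainder $\Os(\kappa)$.
\end{lemma}

For $m>t$, define two linear maps on sequences of blocks by
\begin{align*}
(\Theta_{tm}f)(j)&=\big(f(j)-W_tf(j+1)W_m^{-1}\big)\beta_{tm}^{-1},\\
(\Theta'_{tm}f)(j)&=\beta_{tm}^{-1}\big(f(j)-W_m^{-1}f(j-1)W_t\big).
\end{align*}
Both have norm $\Os(1)$, and both fix the constant sequence $I$.

\begin{lemma}\label{lem:propagation}
Suppose that $f_{l+1,m}=\Theta_{lm}(f_{l,m}-f_{l,l})$ for $s\le l<t$ and $l<m\le T$. Then
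$f_{t,m}=\Os(\max_u\norm{f_{s,u}})$ for all $m\ge t$. The same holds with $\Theta'$ in place
of $\Theta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ratios}]
We construct expansions
\begin{equation}\label{eq:induction}
Y_t=\sum_{m\ge t}P_{t,m}\hat\Gamma_{t,m}B_m^{-1}Q_{t,m}+R_t
\end{equation}
with generators $I+\Os(\rho^{-3/2})$ and with $R_t=\Os(1)$, uniformly in $t$. The lemma
follows by reading off the block $(j,j+d)$ and using~\eqref{eq:weights}.

\emph{The first expansion.} By~\eqref{eq:poles}, the matrix $\bar Y=u(Z)s(Z)^{-1}$ has an
expansion with weights $\hat\Gamma_{1,m}=\Os(1)$, generators $I$, and remainder $\Os(1)$.
Write $U_0=(I+E_0)u(Z)$ and $U_1=\rho\,(s(Z)+Eu(Z))$. Then $E_0,E=\Os(\rho^{-2})$ and
$Y_1=(I+E_0)\bar Y(I+E\bar Y)^{-1}$, so Lemma~\ref{lem:expansion} gives~\eqref{eq:induction}
for $t=1$.

\emph{Removing one pole.} Let $t<T$. Suppose that the expansions have been constructed up to
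$t$, with all generators within $\rho^{-1}$ of $I$ and all remainders of norm at most
$\max(4,\norm{R_1})$. The constants below use only these bounds. Put
$P_m(j)=P_{t,m}(j-D_t)$ and $Q_m=Q_{t,m}$. By the definition of $F_t$,
\[
F_t=\sum_{m\ge t}P_m\Gamma_{t,m}B_m^{-1}Q_m+\Os(\rho^{-2})=P_t(B_t^{-1}+Y)Q_t .
\]
Here $Y$ has an expansion over $m>t$, with generators $P_t^{-1}P_m$ and $Q_mQ_t^{-1}$, and
its weights $\Gamma_{t,m}$ and its remainder are $\Os(\rho^{-3/2})$. By
Lemma~\ref{lem:expansion} with $E=B_t$, the matrix $Y(I+B_tY)^{-1}$ has an expansion with the
same weights, remainder $\Os(\rho^{-3/2})$, and generators
\[
\tilde P_m=P_t^{-1}P_m+\Os(\rho^{-3/2}),\qquad
\tilde Q_m=Q_mQ_t^{-1}+\Os(\rho^{-3/2}).
\]
In particular $F_t$ is invertible, and by~\eqref{eq:euclid},
\[
Y_{t+1}=Q_t^{-1}\big(B_t-B_t\,Y(I+B_tY)^{-1}B_t\big)P_t^{-1}.
\]
Comparing diagonal and superdiagonal blocks gives, for any sequence $f$,
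\[
B_tf=(\Theta_{tm}f)\beta_{tm}+f^+B_m,\qquad fB_t=\beta_{tm}(\Theta'_{tm}f)+B_mf^-,
\]
where $f^+(j)=W_tf(j+1)W_m^{-1}$ and $f^-(j)=W_m^{-1}f(j-1)W_t$. The terms containing $B_m$
cancel $B_m^{-1}$ and go to the remainder. The new weights are
$-\beta_{tm}^2\Gamma_{t,m}=\hat\Gamma_{t+1,m}$. We obtain~\eqref{eq:induction} for $t+1$ with
\begin{equation}\label{eq:generators}
P_{t+1,m}=Q_t^{-1}\,\Theta_{tm}\tilde P_m,\qquad
Q_{t+1,m}=(\Theta'_{tm}\tilde Q_m)\,P_t^{-1},
\end{equation}
and with $R_{t+1}=Q_t^{-1}B_tP_t^{-1}+\Os(\rho^{-3/2})$, whose norm is at most $4$.

\emph{Accumulation of the errors.} Put $\pi_{l,m}(j)=P_{l,m}(j+d_{l-1})-I$ and
$\chi_{l,m}=Q_{l,m}-I$. In~\eqref{eq:generators} the terms of second order are
$\Os(\rho^{-2})$. Hence for $l\le t$,
\begin{align*}
\pi_{l+1,m}+\chi_{l,l}(\cdot+d_l)&=\Theta_{lm}(\pi_{l,m}-\pi_{l,l})+\Os(\rho^{-3/2}),\\
\chi_{l+1,m}+\pi_{l,l}(\cdot-d_l)&=\Theta'_{lm}(\chi_{l,m}-\chi_{l,l})+\Os(\rho^{-3/2}).
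\end{align*}
Let $f_{l+1,m}$ be the left hand side of the first equation, and let $f_{1,m}=\pi_{1,m}$. The
added term does not depend on $m$, so
\[
f_{l+1,m}=\Theta_{lm}(f_{l,m}-f_{l,l})+\Os(\rho^{-3/2}).
\]
By Lemma~\ref{lem:propagation} and superposition, $f_{l+1,m}=\Os(\rho^{-3/2})$ for all
$l\le t$. The second equation is treated in the same way. Thus the largest of the norms
$\norm{\pi_{l,m}},\norm{\chi_{l,m}}$ increases by at most $\Os(\rho^{-3/2})$ from $l$ to
$l+1$. After at most $T$ steps it is still $\Os(\rho^{-3/2})$. This is less than $\rho^{-1}$
when $a$ is large, which closes the induction.
\end{proof}

Lemma~\ref{lem:ratios}, the bound~\eqref{eq:flat}, and the formulas for $U_0$ and $U_1$ give the
first two of the following properties. The third follows from the second by multiplying at most
$T+1$ ratios.
\begin{itemize}
\item[(P1)] Where no exchange is prescribed, the ratio has norm at most $2\rho$, and its entries
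are $\Os(\rho^{-1/2})$.
\item[(P2)] Where an exchange is prescribed, the ratio is $\rho\,(I+\Os(\rho^{-3/2}))$.
\item[(P3)] $U_t(k,k)=\rho^t(I+\Os(\rho^{-3/2}))$ for $0\le t\le T+1$.
\end{itemize}

\subsection{Growth factor of the pairwise methods}\label{sec:actual}

\begin{lemma}\label{lem:actual}
Applied to $M'$, both block pairwise {\algA} and block pairwise pivoting produce a traveling row
with an entry of modulus at least $\rho^{T+1}/2$.
\end{lemma}

\begin{proof}
We begin with block pairwise {\algA}, and we ignore the order of the rows inside a tile. Suppose
that two tiles have panel parts $X_1,X_2$ with $\norm{X_2X_1^{-1}}_{\max}<1/(\tau b)$. Then the
first tile is the only admissible selection. Indeed, a rejected row of $X_1$ would be a combination
of the selected rows with coefficients at most $\tau$. Comparing its own coordinate in the basis
formed by the rows of $X_1$ would give $1\le\tau b\norm{X_2X_1^{-1}}_{\max}$. So a selection whose
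multipliers are $\Os(\rho^{-1/2})$ is forced. In particular, the upper half of $M'$ yields $U_0$.

We claim that every block row computed afterwards equals the prescribed one, multiplied on the left
by a factor $I+\Os(\rho^{-3/2})$. We also claim that the leading block of every pivot block row is
upper triangular by tiles. Consider a traveling block row $\mathcal X$ and a pivot block row
$\mathcal U$, with leading blocks $X$ and $U$, and with factors $I+\phi$ and $I+\psi$.

Suppose that no exchange is prescribed. By (P1), the entries of $XU^{-1}$ are $\Os(\rho^{-1/2})$.
These entries are the multipliers of the merges that keep the pivot tiles, so those merges are
forced. Both factors are unchanged.

Suppose that an exchange is prescribed. By (P2) and~\eqref{eq:lu}, we have $XU^{-1}=\rho LR$ with
$L,R=I+\Os(\rho^{-3/2})$. Let $R_D$ be the tile diagonal part of $R$. The $i$th tile of $\mathcal X$
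goes through three phases, each of which is forced.
\begin{enumerate}
\item In the panels $l<i$ of the block, it is reduced by the newly installed pivot tiles, with
multipliers $L_{il}$.
\item In panel $i$ it displaces the pivot tile, with multiplier $(\rho R_{ii})^{-1}$.
\item In the panels $l>i$, the displaced tile is reduced by the old pivot tiles, with multipliers
$-R_{ii}^{-1}R_{il}$.
\end{enumerate}
The new pivot block row is $L^{-1}\mathcal X$, and its leading block $\rho RU$ is upper triangular by
tiles. The new traveling block row is
\[
R_D^{-1}R\,\mathcal U-\rho^{-1}R_D^{-1}L^{-1}\mathcal X
=R_D^{-1}R\,(\mathcal U-UX^{-1}\mathcal X).
\]
So the new factors are $I+\psi'=L^{-1}(I+\phi)$ and $I+\phi'=R_D^{-1}R(I+\psi)$. Using only
$\norm\phi,\norm\psi\le\rho^{-1}$, we have $LR=I+\phi-\psi+\Os(\rho^{-3/2})$, and~\eqref{eq:lu} gives
\[
\psi'=\psi_L+\phi_D+\phi_U+\Os(\rho^{-3/2}),\qquad
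\phi'=\psi_L+\psi_D+\phi_U+\Os(\rho^{-3/2}).
\]
The largest norm of the six parts of $\phi$ and $\psi$ therefore increases by at most
$\Os(\rho^{-3/2})$. At the exchange of row $j$ in column $j+d_t$, both incoming factors come from
exchanges with index $t-1$, or equal $I$ if $t=0$. Hence at most $T+1$ increases add up, and the claim
follows. By (P3), the last block row reaches block column $N$ with leading block
$\rho^{T+1}(I+\Os(\rho^{-3/2}))$.

We turn to block pairwise pivoting. We claim that each of its tiles is the tile computed above,
multiplied by a unit lower triangular factor $I+\Os(\rho^{-3/2})$. By (P3), the panel part of every
pivot tile above is a positive multiple of a matrix $I+\Os(\rho^{-3/2})$. Consider a merge, or the
factorization of a first pivot tile. If we pivot on the rows of the tile selected above, in their
natural order, then by the scalar version of~\eqref{eq:lu} all multipliers have modulus less than one.
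So GEPP makes exactly these choices. The rejected tile keeps its factor. The selected tile becomes upper
triangular, so its new factor is the inverse of the unit lower triangular factor of the corresponding
panel part above. This factor is $I+\Os(\rho^{-3/2})$ and does not depend on earlier factors. The claim
and the lemma follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c=1/(9a)$, and let $T$ be the largest power of two with $\rho^8=T^{8a}\le1/\epsilon$. For small
$\epsilon$ we have $T\ge\epsilon^{-c}\ge\max(b,\tau)$, and also $2Nr\le\rho^4\le n$ and
$\norm M\le\rho^2$.

The matrix $M$ has full column rank. Let $M=QS$ be its thin QR factorization, and let $\bar A$ be an
orthogonal matrix whose first $Nr$ columns are those of $Q$, padded with zeros. Suppose that
$\norm{A-\bar A}_{\max}\le\epsilon$, and let $A'$ be the leading $2Nr\times Nr$ submatrix of $A$. The
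merges inside $A'$ do not depend on the rest of $A$. The matrix $M'=A'S$ satisfies
\[
\norm{M'-M}\le2Nr\,\epsilon\,\rho^2\le\rho^{-2}.
\]
Multiplication on the right by a nonsingular upper triangular matrix changes neither the multipliers nor
the admissible selections. By Lemma~\ref{lem:actual}, the elimination of $A'$ thus contains a row $y$
with $\norm{yS}\ge\rho^{T+1}/2$. This row has an entry of modulus at least $\rho^{T-3}/2$. Since
$\norm A_{\max}\le2$, we get $g_W\ge\rho^{T-3}/4\ge e^T$.
\end{proof}

\begin{corollary}\label{cor:smoothed}
Fix $0<\alpha\le1$, and let $\sigma\le n^{-\alpha}$ and $b,\tau\le n^{c\alpha/2}$, with $b$ dividing $n$.
For large $n$ there is an orthogonal $\bar A$ such that, under the model~\eqref{eq:model}, the pairwise
methods have $g_W\ge\exp(n^{c\alpha/2})$ with probability at least $1-n^2\exp(-n^\alpha/2)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\epsilon=n^{-\alpha/2}$, and use the Gaussian tail bound for each entry.
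\end{proof}

\section{Comparison with communication avoiding {\algA}}\label{sec:calu}

The {\algB} algorithm~\cite{prrp} performs the same kind of selections as block pairwise {\algA}, but it
updates the trailing matrix only after the tournament has chosen the $b$ pivot rows of the panel. We use two
of its properties, which do not involve the height of the tree.
\begin{itemize}
\item[(T1)] The pivot rows of panel $k$ are determined by the first $k$ panels of $A$.
\item[(T2)] If at least $2b$ rows remain, the root of the tree rejects at least $b$ candidate rows, and their
multipliers are at most $\tau$.
\end{itemize}
Here we measure $g_W$ on the trailing matrices of the block factorization. The subsequent GEPP factorizations of
the $b\times b$ diagonal blocks are not included. The proof is a simple relative of the recursions used for GEPP
in~\cite{ht,sankar,urschel}.

\begin{theorem}\label{thm:calu}
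Let $A$ be given by~\eqref{eq:model} and let $0<\eta<1$. With probability at least $1-\eta-e^{-n/2}$, a block
factorization that satisfies (T1) and (T2) has
\[
g_W\le\tau\left(\frac{2n}{\sigma\eta}\right)^{C\log(2n/b)},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
We discard the event $\norm A>4\sqrt n$. Put $\delta=\sigma\eta/(2n^5)$, and let $\lambda$ be a sufficiently large
fixed power of $2n/(\sigma\eta)$. Let $S_k$ be the set of pivot rows after $k$ panels, and let $A_k=A(S_k,1:kb)$.
For $k,q\ge1$ with $k+q\le n/b$, put
\[
\mu(k,q)=\min\{\sigma_{\min}(A(S,1:kb)):S\supset S_k,\ |S|=(k+q)b\},
\]
and let $\mu(0,q)=1$.

Let $l=\min(k,q)$ and condition on the first $k-l$ panels. By (T1) this fixes $S_{k-l}$, and there are at most
$n^{2qb}$ sets $S\supset S_{k-l}$ of size $(k+q)b$. For each of them, a given column among the last $lb$ columns of
$A(S,1:kb)$ lies within $\delta$ of the span of all the other columns with probability at most
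$(\delta/\sigma)^{qb}$. A union bound over $k$, $q$, $S$, and the column shows that, except with probability
$\eta/2$, this never happens.

In that case, let $y=A(S,1:kb)x$. Each of the last $lb$ coordinates of $x$ is at most $\norm y/\delta$. The other
coordinates are then bounded by means of $\mu(k-l,q+l)$. Hence
\[
\mu(k,q)^{-1}\le\lambda\max\big(1,\mu(k-l,q+l)^{-1}\big).
\]
The second argument doubles until the first one vanishes. So $\mu(k,1)^{-1}\le\Lambda:=\lambda^{\log_2(2n/b)}$ for
all $k<n/b$.

The trailing matrix after $k$ panels is $E_kA(:,kb+1:n)$, where $E_k=[-A(S_k^c,1:kb)A_k^{-1},\ I]$ up to the order of
the columns, and $E_0=I$. By interlacing, $A_k$ has at most $b$ singular values below $1/\Lambda$. So if $V$ holds the
$b$ leading right singular vectors of $E_k$, then
\[
E_k=E_kVV^T+E',\qquad \norm{E'}\le1+\norm A\Lambda .
\]
Let $X$ be panel $k+1$ of $A$, which is independent of $V$. Except with total probability $n\delta/\sigma\le\eta/2$,
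for every $k$ each column of $V^TX$ is at distance at least $\delta$ from the span of the others. Then
$\norm{(V^TX)^{-1}}\le\sqrt b/\delta$.

Suppose that $k+1<n/b$, and let $D$ be a set of $b$ rows rejected at the root in panel $k+1$. By (T2), the corresponding
rows of $E_{k+1}$ are $HE_k$ with $\norm H\le1+\tau b$, and $HE_kX=0$. Therefore
\[
HE_kV=-HE'X(V^TX)^{-1},\qquad\text{and so}\qquad\norm{HE_k}\le\tau\lambda\Lambda .
\]
The matrix $HE_k$ contains $-A(D,1:(k+1)b)A_{k+1}^{-1}$ as a submatrix. It follows that
\[
\norm{A_{k+1}^{-1}}\le
\frac{\norm{A(S_{k+1}\cup D,1:(k+1)b)A_{k+1}^{-1}}}{\mu(k+1,1)}
\le(1+\tau\lambda\Lambda)\Lambda .
\]
Since $g_W\le n\max_k\norm{E_k}$, the theorem follows.
\end{proof}

Table~\ref{tab:bounds} collects the bounds. The methods whose trailing matrices are Schur complements of the input have
at most quasi-polynomial smoothed growth. None of the three pairwise methods does.

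\begin{table}[h]
\small\centering
\caption{Bounds on the growth factor. The smoothed bounds hold with high probability for the worst $\bar A$, with
$\sigma=n^{-\alpha}$ and with $\alpha>0$, $b$, and $\tau$ fixed. Here $H$ is the height of the reduction tree.}
\label{tab:bounds}
\begin{tabular}{|l|c|l|}
\hline
method & worst case bound & smoothed growth factor\\ \hline
no pivoting & none & $\le n^{O(1)}$ \cite{sst}\\
GEPP & $2^{n-1}$ & $\le n^{O(\log\log n)}$ \cite{urschel}\\
{\algB} & $(1+\tau b)^{\frac nb(H+1)-1}$ & $\le n^{O(\log n)}$ (Theorem~\ref{thm:calu})\\ \hline
pairwise pivoting & $2^{n-1}$ & $\le\exp(O(\sqrt n\log n))$ (Theorem~\ref{thm:upper})\\
 & & $\ge\exp(n^{\Omega(1)})$ (Corollary~\ref{cor:smoothed})\\
block pairwise pivoting & $2^{n-1}$ & $\ge\exp(n^{\Omega(1)})$ (Corollary~\ref{cor:smoothed})\\
block pairwise {\algA} & $(1+\tau b)^{n/b}$ & $\ge\exp(n^{\Omega(1)})$ (Corollary~\ref{cor:smoothed})\\ \hline
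\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusion}

Under noise of inverse polynomial size, the smoothed growth factor of pairwise pivoting is stretched exponential. Its
pathological matrices fill a whole ball around an orthogonal matrix, so the usual explanation for the reliability of GEPP
does not carry over. For tile sizes and thresholds up to a small power of $n$, neither tiling nor rank revealing selection
repairs this. Delaying the update until the end of the tournament, as {\algB} does, brings the smoothed growth down to at
most quasi-polynomial.

Several questions remain. We have not determined the exponent for pairwise pivoting, which lies between a small positive
constant and $1/2$. Theorem~\ref{thm:upper} is proved only for $b=1$, because the bound $|s|\le1$ in~\eqref{eq:scale} has no
immediate analogue for tiles. For Gaussian matrices with mean zero we have only the upper bound, and their growth factor may
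still be polynomial. Finally, our results do not cover block parallel {\algA}, which merges tiles along a binary tree.

\section*{Appendix A}

We prove Lemma~\ref{lem:leja}, first with $\omega_v$ in place of $w_v$. When $v-1$ runs through a dyadic interval of length $2^j$,
the $\omega_v$ form a rotated set of $2^j$th roots of unity. Their factors $1-\omega_vz$ then multiply to $1-\zeta z^{2^j}$ with
$|\zeta|=1$. Every interval is a disjoint union of at most $2\log_2T$ dyadic intervals. So if $J$ is a union of at most five
intervals, then
\[
\Big|\prod_{v\in J}(1-\omega_vz)\Big|\le eT^{10}\qquad\text{for }|z|\le1+1/T .
\]
This gives (a) by Cauchy's estimate, and it gives the upper bound in (b). The lower bound in (b) follows because
$\prod_{v\ne m}(1-\omega_v/\omega_m)=T$, and the complement of $J\cup\{m\}$ is a union of at most five intervals. The polynomials in
(c) become $\ell_m^0(z)=T^{-1}\sum_{j<T}(\omega_mz)^j$. By Parseval's identity, $\sum_m|\ell_m^0(z)|^2\le1$ for $|z|\le1$.

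Now $|w_v-\omega_v|\le T^{-3}$. The factors $1-\omega_vz$ on the circle $|z|=1+1/T$, and the factors $1-\omega_v/\omega_m$, all have
modulus at least $1/T$. Replacing $\omega$ by $w$ thus changes each of them by a relative amount $O(T^{-2})$, and each product by a
relative amount $O(1/T)$. This proves (a) and (b). On the same circle $|\ell_m^0|\le e$, so $|\ell_m-\ell_m^0|=O(1/T)$ there, and also
inside by the maximum principle. Hence $(\sum_m|\ell_m(z)|^2)^{1/2}\le1+O(T^{-1/2})$ for $|z|\le1$, which proves (c).

\section*{Appendix B}

We prove Lemma~\ref{lem:expansion}. We begin with two division formulas for a block upper triangular matrix $H$. The first is
\begin{equation}\label{eq:div1}
H=H_0+H_1B_m=H_0'+B_mH_1',
\end{equation}
where $H_0,H_0'$ are block diagonal, $H_1,H_1'$ are block upper triangular, and all four are linear in $H$ and $\Os(\norm H)$. For the
first equality, take
\[
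H_0(j)=\sum_{i\ge j}H(j,i)W_m^{j-i},\qquad
H_1(j,k)=-\sum_{i>k}H(j,i)W_m^{k-i}\quad(k\ge j),
\]
and note that $\norm{W_m^{-1}}\le1$. The second equality is symmetric.

The second formula states that, for any $l$ and $m$, possibly equal,
\begin{equation}\label{eq:div2}
H=H_2B_l+B_mH_3,
\end{equation}
where $H_2,H_3$ are block upper triangular, linear in $H$, and $\Os(\norm H)$. By~\eqref{eq:div1} it is enough to treat a block diagonal
$H$. In that case $H=(f+H)B_l-B_mf$, provided that the sequence $f$ satisfies
\[
W_mf(j+1)=(f(j)+H(j))W_l .
\]
If $|w_m|\ge|w_l|$, we solve this recurrence forward from $f=0$ at the first index. Otherwise we solve it backward from $f=0$ at the last
index. Since $W_l$ and $W_m$ are multiples of orthogonal matrices, $\norm f\le N\norm H$ in both cases.

Now write $Y=\mathbf P\boldsymbol\Gamma\mathbf B^{-1}\mathbf Q+R$. Here $\mathbf P$ is the row of the $P_m$, $\mathbf Q$ is the column of the
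$Q_m$, and $\boldsymbol\Gamma=\operatorname{diag}(\Gamma_m)$ and $\mathbf B=\operatorname{diag}(B_m)$ commute. The matrix $I+EY$ is block
triangular with diagonal blocks $I+\Os(\theta)$, so it is invertible. Put $K=\mathbf Q(I+ER)^{-1}E\mathbf P$, which is $\Os(\norm E)$. We have
\begin{align}
Y(I+EY)^{-1}-R(I+ER)^{-1}&=(I+RE)^{-1}(Y-R)(I+EY)^{-1}\notag\\
&=(I+RE)^{-1}\mathbf P\boldsymbol\Gamma(\mathbf B+K\boldsymbol\Gamma)^{-1}\mathbf Q(I+ER)^{-1}.\label{eq:resolvent}
\end{align}

The matrix $K$ is an array, indexed by pairs $(m,l)$, of block upper triangular matrices. Applying~\eqref{eq:div2} to each entry shows that, on
such arrays, the map $(K_1,K_2)\mapsto K_1\mathbf B+\mathbf BK_2$ has a linear right inverse of norm $\Os(1)$. Since
$\norm{\boldsymbol\Gamma}\norm K=\Os(\theta)$, for large $C_0$ the contraction principle gives arrays $K_1,K_2=\Os(\norm E)$ with
\[
K_1\mathbf B+\mathbf BK_2=K-K_1\boldsymbol\Gamma\mathbf BK_2 .
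\]
It follows that $\mathbf B+K\boldsymbol\Gamma=(I+K_1\boldsymbol\Gamma)\mathbf B(I+K_2\boldsymbol\Gamma)$, and therefore
\[
\boldsymbol\Gamma(\mathbf B+K\boldsymbol\Gamma)^{-1}
=(I+\boldsymbol\Gamma K_2)^{-1}\boldsymbol\Gamma\mathbf B^{-1}(I+K_1\boldsymbol\Gamma)^{-1}.
\]
We substitute this in~\eqref{eq:resolvent} and multiply by $I+E_0$. The result is
\[
(I+E_0)Y(I+EY)^{-1}=\sum_m(P_m+X_m)\Gamma_mB_m^{-1}(Q_m+X_m')+\Os(\kappa),
\]
where $X_m,X_m'$ are block upper triangular and $\Os(\theta)$. Finally, we apply the first form of~\eqref{eq:div1} to $X_m$ and the second form to
$X_m'$. The block diagonal parts are added to the generators. The parts containing $B_m$ cancel $B_m^{-1}$ and add $\Os(\theta\kappa)$ to the
remainder.

\section*{Appendix C}

We prove Lemma~\ref{lem:propagation}. Define operators on sequences of blocks by
\[
(x_mf)(j)=f(j)W_m,\qquad (X_lf)(j)=W_lf(j+1).
\]
All of them commute, and $\Theta_{lm}=(x_m-X_l)(x_m-x_l)^{-1}$. Let $s<t\le m$ and $J=\{s,\dots,t-1,m\}$. We claim that
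\begin{equation}\label{eq:divdiff}
f_{t,m}=(x_m-X_{t-1})\sum_{u\in J}
\frac{\prod_{v=s}^{t-2}(x_u-X_v)}{\prod_{v\in J\setminus\{u\}}(x_u-x_v)}\,f_{s,u}.
\end{equation}
This is a rational identity whose only denominators are the invertible operators $x_u-x_v$. It is therefore enough to prove it for generic scalars.
Unrolling the recurrence gives, for $u\in J$,
\[
f_{s,u}=\sum_{l=s}^{t-1}f_{l,l}\prod_{v=s}^{l-1}\frac{x_u-x_v}{x_u-X_v}
+f_{t,m}\prod_{v=s}^{t-1}\frac{x_u-x_v}{x_u-X_v},
\]
where the last term vanishes unless $u=m$. Multiply by $\prod_{v=s}^{t-2}(x_u-X_v)$. The sum over $l$ becomes a polynomial in $x_u$ of degree at most
$t-s-1$. The divided difference on the $t-s+1$ nodes $x_u$, $u\in J$, annihilates this polynomial, and it maps the last term to
$f_{t,m}/(x_m-X_{t-1})$. This proves~\eqref{eq:divdiff}.

It remains to bound the operators in~\eqref{eq:divdiff}. The numerator equals $x_u^{t-s-1}\prod_{v=s}^{t-2}(1-w_vz)$, where $w_v$ multiplies on the left
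and $(zf)(j)=\Omega f(j+1)W_u^{-1}$. We have $\norm z\le1$ and $|w_u|^T\le2$, so the numerator is $\Os(1)$ by Lemma~\ref{lem:leja}(a). The denominator is
multiplication on the right by a power of $\Omega$ times $\prod_{v\in J\setminus\{u\}}(w_u-w_v)$. The set $J\setminus\{u\}$ is a union of at most three
intervals, so the inverse of the denominator is $\Os(1)$ by Lemma~\ref{lem:leja}(b). The sum has at most $T$ terms, and the bound for $\Theta$ follows.

For $\Theta'$ the proof is the same, with $(x_mf)(j)=W_mf(j)$ and $(X_lf)(j)=f(j-1)W_l$.

\end{document}
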